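# A constant-factor approximation and a tight load bound for the routing and spectrum allocation problem on trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The routing and spectrum allocation (RSA) problem asks for a path and an interval of frequency slots for each demand in an optical network, so that demands sharing an arc receive disjoint intervals. In a tree network the paths are forced, yet to our knowledge only logarithmic approximation ratios were known for the minimum number of slots. We give a deterministic polynomial-time algorithm with a constant, although large, ratio for all tree networks and for all trees of rings with bidirectional rings. We also determine how far the optimum can be from the maximum link load. For every bidirected tree $T$, the worst-case ratio between the two is $\Theta(1+\log^* b(T))$, where $b(T)$ is the number of levels of the largest complete binary tree having a subdivision in $T$. As a consequence, the linear relaxation of the DR-AOV formulation can underestimate the number of slots by an unbounded factor on binary trees, even after adding all inequalities valid for its clique subinstances and for its subinstances of bounded size.

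*Keywords:* routing and spectrum allocation; interval coloring; approximation algorithms; clique inequalities

## 1. Introduction

A connection in a flex-grid optical network occupies a block of consecutive frequency slots, and this block must be the same on all the fibers it traverses. The *routing and spectrum allocation* (RSA) problem consists in choosing the routes and the blocks. Since the spectrum can become fragmented, a network may need more slots than any of its fibers carries. It is a basic question how many more are needed, and whether a nearly optimal allocation can be found efficiently.

An instance consists of a directed graph $G=(V,E)$ without parallel arcs and a set $D$ of $n$ demands. Each $d\in D$ has a source $s(d)$, a different target $t(d)$ reachable from $s(d)$, and a positive integer volume $v(d)$. A solution with $\bar s$ slots gives each demand a simple path from $s(d)$ to $t(d)$ and $v(d)$ consecutive slots in $\{0,\dots,\bar s-1\}$, so that demands sharing an arc receive disjoint slots. We write $s_{\min}(G,D)$ for the least feasible $\bar s$, and $\Delta_D$ for the largest volume.

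The edges of the simple undirected graph underlying $G$ are called *links*. If this graph is a tree, then $G$ is a *tree network*. More generally, $G$ is a *tree of rings* if this graph is connected, each of its blocks is a single link or a cycle (a *ring*), and every link on a ring is present in both directions.

In a tree network, RSA is the *interval coloring* problem on the *conflict graph*, which joins two demands when their paths share an arc. The natural lower bounds are given by the traffic on a link and by the volume of a clique. On a path network one obtains dynamic storage allocation, for which three times the load always suffices [9] and a $(2+\varepsilon)$-approximation was given in [5]. The clique bound need not be attained even in this case [11].

Constant ratios are also known for rings [15], for stars, and for binary trees with restricted volumes [2]. For arbitrary volumes on trees, the guarantees we are aware of are logarithmic. A ratio of $O(\log|V|)$ follows from results on call scheduling [7], rounding the volumes to powers of two gives $O(1+\log\Delta_D)$, and chordal conflict graphs admit a ratio of $O(\log n)$ [13].

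Bertero and Marenco [4] point out that the complexity of RSA on particular graph families is poorly understood. Their work studies the *DR-AOV formulation* of [3]. It has a binary variable $y_{de}$ stating that $d$ uses the arc $e$, an integer variable $l_d$ for the first slot of $d$, and a binary variable $x_{dd'}$ forcing $d$ to precede $d'$ in the spectrum. Its constraints are flow conservation for each demand, together with

$$x_{dd'}+x_{d'd}\ge y_{de}+y_{d'e}-1\qquad\forall d\ne d',\ \forall e\in E,\tag{1}$$

$$l_d+v(d)\le l_{d'}+\bar s(1-x_{dd'})\qquad\forall d\neq d',\tag{2}$$

$$0\le l_d\le \bar s-v(d)\qquad\forall d\in D.\tag{3}$$

We state (3) in the form that keeps the whole interval inside the spectrum. The convex hull of the integer solutions is denoted by $P(G,D,\bar s)$. In [4], facets of this polytope are derived from cliques of demands whose paths must intersect, in analogy with chromatic scheduling polytopes [12]. Trees are the natural test for this approach, since all their conflicts are known in advance.

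In this work we settle, up to constant factors, both the approximability of RSA on trees and the strength of these bounds.

- We approximate $s_{\min}(G,D)$ within an absolute constant on all trees of rings, with no restriction on degrees or volumes (Theorem 3).
- For every bidirected tree $T$, we show that the worst ratio between $s_{\min}$ and the load is $\Theta(1+\log^* b(T))$ (Theorem 5). Here $b(T)$ is the largest $h$ such that $T$ contains a subdivision of the complete binary tree with $h$ levels, and $\log^* a$ is the number of applications of $\log_2$ needed to bring $a$ to at most $1$.
- We deduce that inequalities coming from cliques, or from any bounded number of demands, do not determine $s_{\min}$ within a constant factor on binary trees (Theorem 6).

By the second result, the first cannot be proved by comparing with the load alone. Both also hold, with the same proofs, in the undirected variant of RSA, in which demands conflict whenever they share a link.

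Section 2 introduces the decompositions of trees that we need. Section 3 proves the upper bounds and presents the algorithm. Section 4 proves the matching lower bound and its polyhedral consequence, and Section 5 closes with some open questions.

## 2. Tree networks

In this section $T$ is a rooted tree, and each demand $d$ follows the path $T_d$ between its endpoints. Directions are ignored. The *top* of a subtree is its vertex closest to the root, and the top of $d$ is the top of $T_d$. A path is *vertical* if its top is one of its ends, and a *leaf* is a vertex without children. For $A\subseteq D$ we write $v(A):=\sum_{d\in A}v(d)$. All constructions in Sections 2 and 3 take deterministic polynomial time.

**Definition 1.** *The* load $\Lambda(D)$ *is the maximum total volume of the demands using a link, and $\omega(D)$ is the maximum number of demands using a link. An* allocation of width $W$ *assigns to each $d\in D$ a half-open real interval of length $v(d)$ in $[0,W)$, so that demands sharing a link receive disjoint intervals.*

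Since volumes are integers, rounding all left endpoints down turns an allocation of width $W$ into a solution with at most $W$ slots. Allocations of different sets of demands can be stacked, and then their widths add up. A link has at most two arcs, so $\Lambda(D)\le 2s_{\min}(G,D)$ in a tree network.

We first record three standard greedy arguments.

**Lemma 1.**

*(a) If each vertex of $T$ lies in at most $N$ members of a family of subtrees, then the family can be colored with at most $N$ colors so that subtrees of equal color are vertex-disjoint.*

*(b) The set $D$ has an allocation of width at most $2\omega(D)\Delta_D$.*

*(c) The set $D$ can be partitioned into at most $3\Lambda(D)/\Delta_D$ sets, each of load at most $2\Delta_D$.*

*Proof.* Process the subtrees or demands by nondecreasing depth of their tops. An earlier subtree meeting the current one contains its top, which gives (a).

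Call the one or two links of $T_d$ incident to its top the *top links* of $d$. An earlier demand using a link $e$ of $T_d$ also uses the top link of $d$ that leads to $e$. Hence $d$ shares a link with at most $2\omega(D)-2$ earlier demands. Coloring greedily and giving each color a band of width $\Delta_D$ proves (b).

For (c), put $d$ in the first set in which each of its top links currently carries volume at most $\Delta_D$. All loads remain at most $2\Delta_D$. Fewer than $2\Lambda(D)/\Delta_D$ sets are excluded at each step, and $\Lambda(D)\ge\Delta_D$. ∎

We next consider demands that all meet one path.

**Definition 2.** *Let $Q$ be a path in $T$, possibly a single vertex. A demand is* short *for $Q$ if its path has exactly one vertex in $Q$, and* long *if it has more than one. The* congestion *of a set of short demands is its load. The* congestion *of a set of long demands is the maximum total volume of its demands containing a vertex of $Q$.*

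We use the following theorem of Gergov [9]: if the tree is a path, then an allocation of width at most $3\Lambda(D)$ can be found in polynomial time.

**Lemma 2.** *A set of short (resp. long) demands with congestion $\gamma$ has an allocation of width at most $2\gamma$ (resp. $3\gamma$). Consequently, a set $A$ of demands whose paths all meet $Q$ has an allocation of width at most $8\Lambda(A)$.*

*Proof.* A demand that meets $Q$ and uses a link $e$ outside $Q$ contains the whole path from $e$ to $Q$. Thus two long demands sharing a link also share a vertex of $Q$. Gergov's theorem, with the vertices of $Q$ in the role of links, gives width $3\gamma$.

Likewise, two short demands sharing a link share a link incident to $Q$, and each short demand uses at most two such links. We apply list scheduling, as in [6]. View the spectrum as time, and start a waiting demand whenever its links incident to $Q$ are free. While $d$ waits, one of these links is busy. So $d$ starts by time $2(\gamma-v(d))$ and ends by time $2\gamma$.

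Finally, a long demand containing a vertex of $Q$ uses one of the at most two links of $Q$ at that vertex. The long demands of $A$ therefore have congestion at most $2\Lambda(A)$, and the total width is at most $2\Lambda(A)+6\Lambda(A)$. ∎

To use this lemma on the whole tree, we split $T$ into paths.

**Definition 3.** *A* spine partition *of $T$ is a partition of its vertices into vertical paths, called* spines. *For a spine $Q$, let $D_Q$ be the set of demands whose top is in $Q$. The partition has* overlap at most $p$ *if, for every vertex $u$, there are at most $p$ spines $Q$ such that $u$ lies on the path of a demand of $D_Q$.*

We need two such partitions. The first comes from the classical Horton–Strahler numbering.

**Lemma 3.** *A rooted tree $T$ with $\ell$ leaves has a partition into $\ell$ spines such that every vertical path meets at most $\min\{b(T),\,1+\log_2\ell\}$ spines. In particular, its overlap is at most $b(T)$.*

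*Proof.* Set $\sigma(u)=1$ if $u$ is a leaf. Otherwise, let $\sigma(u)$ be the largest value of $\sigma$ among the children of $u$, plus one if at least two children attain it. By induction, the subtree at $u$ contains a downward subdivision of the complete binary tree with $\sigma(u)$ levels. Hence $\sigma(u)\le b(T)$ and $2^{\sigma(u)-1}\le\ell$.

Join each non-leaf vertex to one child with the largest $\sigma$. This gives one spine per leaf. Along a downward path $\sigma$ never increases, and it decreases whenever the spine changes. The last assertion holds because all demands containing $u$ have their tops on the path from the root to $u$. ∎

The overlap of the second partition does not depend on the tree. It is obtained from a breadth-first layering of the paths.

**Lemma 4.** *Let $\omega\ge1$ and $\omega(D)\le\omega$. The vertices of $T$ can be partitioned into subtrees, called* zones, *with the following properties. A* child *of a zone $Z$ is a zone whose top has its parent in $Z$.*

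*(a) Each zone, as a rooted tree, has at most $\omega$ leaves.*

*(b) If the top of $d$ is in $Z$, then $T_d$ lies in the union of $Z$ and its children.*

*Applying Lemma 3 to each zone gives a spine partition of $T$ with overlap at most $2\lfloor\log_2(2\omega)\rfloor$.*

*Proof.* The root alone is the first zone. While uncovered vertices remain, take an uncovered vertex $u$ whose parent is covered, and let $e$ be the link between them. The next zone consists of $u$ and all its descendants lying on the path of a demand that uses $e$. It is either $\{u\}$ or a union of at most $\omega$ vertical paths starting at $u$, so (a) holds. A path entering this zone through $e$ never leaves it, so (b) holds.

By (b), a demand containing a vertex $u$ has its top in the zone of $u$ or in the parent of that zone. This top lies on the path from the root to $u$, which meets at most $\lfloor1+\log_2\omega\rfloor$ spines in each of the two zones. ∎

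## 3. Upper bounds

The key step is to allocate, within a constant multiple of the load $\Lambda$, all demands whose volumes lie between $\Lambda/\omega$ and about $\Lambda/\log^2\omega$. Rounding to powers of two would spend a multiple of $\Lambda$ on each of about $\log\omega$ volume classes in this range.

### 3.1. Demands of small volume

We gather small demands into bundles of equal width and then color the bundles. This is the boxing strategy used on paths by Buchsbaum et al. [5]. The new difficulty is that a bundle reserves its full width in every branch reached by one of its members. We must therefore keep together the demands that go to the same branch, and do so for both ends of the demands at once.

Fix a spine partition. For each demand, attach a new leaf to each of its endpoints, extend its path to these two leaves, and make each new leaf a spine. This preserves the tops, the conflicts, the load and the bound on the overlap.

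Now each $d\in D_Q$ leaves $Q$ through exactly two links, called its *ports*, and descends from each port to a leaf. If $d$ is long for $Q$, its first port is the one at its top, and its second port is the one at its lowest vertex in $Q$. If $d$ is short, we number its ports arbitrarily. The $i$-th *leaf* of $d$ is the end of its path below its $i$-th port.

**Lemma 5.** *Let $A\subseteq D_Q$ consist only of short demands or only of long demands, and let $\gamma$ be its congestion. Fix $i\in\{1,2\}$. Suppose that $A$ is partitioned into packets of volume at most $w$, and that the demands in each packet have the same $i$-th port. For every integer $M\ge1$, the packets can be distributed among $M$ sets, each of congestion at most $\gamma/M+2w$ in the short case and $\gamma/M+w$ in the long case.*

*Proof.* Suppose that the demands are long and $i=1$. The demands in a packet have a common top $q$. Process the packets from the highest top to the lowest, and put each one in a set with the least current volume through $q$. That set then has volume at most $\gamma/M+w$ through $q$. Vertices of $Q$ above $q$ are unaffected. Every demand processed so far that contains a vertex of $Q$ below $q$ also contains $q$. Thus the bound is maintained at all vertices of $Q$. The case $i=2$ is symmetric, working upwards.

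For short demands it suffices to bound the loads of the ports. We use iterated rounding in the manner of [1, 10]. Let $a_{eg}$ be the volume of the demands in packet $g$ having $e$ as a port, so that $\sum_e a_{eg}\le2w$. The system

$$\xi\ge0,\qquad \sum_{j=1}^M\xi_{gj}=1\quad\forall g,\qquad \sum_g a_{eg}\xi_{gj}\le\gamma/M\quad\forall e,j$$

is satisfied by $\xi\equiv1/M$. We call its last constraints *capacity constraints*.

Take a vertex $\xi$ of the current system and permanently fix its integral coordinates. Suppose that the set $F$ of fractional coordinates is nonempty and involves $k$ packets. Then
$$\sum_{(g,j)\in F}(1-\xi_{gj})=|F|-k>0.$$
Since $\xi$ is a vertex, at least $|F|-k$ capacity constraints are still present. The quantities
$$\sum_{g:(g,j)\in F}a_{eg}(1-\xi_{gj})$$
associated with these constraints add up to at most $2w(|F|-k)$, so one of them is at most $2w$. Delete that constraint and repeat. Its left-hand side can grow by at most $2w$ from now on. Each round deletes a constraint, so we end with an integral assignment as required. ∎

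**Theorem 1.** *Let $\Lambda\ge\Lambda(D)$, let $p$ be a positive integer, and suppose that a spine partition with overlap at most $p$ is given. If $\Delta_D\le\Lambda/(2000p)^2$, then $D$ has an allocation of width at most $49\Lambda$.*

*Proof.* Put
$$M:=80p,\qquad R:=20M,\qquad \alpha:=\Lambda/M,\qquad \beta:=\alpha/R.$$
The hypothesis gives $\Delta_D\le\beta/21$.

To *cut* a list of demands at $\tau\ge\beta$ means to split it greedily into consecutive segments of volume at most $\tau$. Every segment but the last has volume at least $\tau-\Delta_D\ge\tau/1.05$. So a list of volume $W$ gives at most $1.05\,W/\tau+1$ segments.

Call a demand short or long according to the spine containing its top. We perform the following construction separately for the two types, and consider only demands of the current type.

*Groups.* For each spine $Q$, each $i\in\{1,2\}$ and each link $e$, list the demands of $D_Q$ whose $i$-th port is $e$, in the depth-first order of their $i$-th leaves. Cut this list at $\alpha$, and call the segments *$i$-groups*. Each demand is in one 1-group and in one 2-group.

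*Classes.* Use Lemma 5 to distribute the 1-groups of $D_Q$ among $M$ *classes*. A class has congestion at most $\Lambda/M+2\alpha=3\alpha$ in the short case, and at most $2\Lambda/M+\alpha=3\alpha$ in the long case.

*Rows.* Intersect each class with each 2-group, and cut every nonempty intersection at $\beta$ into *pieces*. Use Lemma 5 again, with $i=2$, to distribute the pieces of each class among $R$ *rows*. A row has congestion at most $5\beta$ in the short case and $4\beta$ in the long case. By Lemma 2, it has an allocation of width $10\beta$ or $12\beta$, respectively.

Each spine has $MR$ rows. A 1-group lies in one class, so it meets at most $R$ rows. A 2-group is split into at most $1.05\,\alpha/\beta+M=1.1R$ pieces. Hence

$$\text{every group meets at most }1.1R\text{ rows.}\tag{4}$$

Associate with each row of $Q$ the subtree formed by $Q$ and the paths of the demands in the row. We claim that every vertex $u$ lies in at most $2.21MR$ of these subtrees.

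The spine containing $u$ contributes $MR$ subtrees. For any other spine $Q$, let $A_{Q,i}$ be the set of demands of $D_Q$ that reach $u$ through their $i$-th port. These sets are pairwise disjoint, and at most $2p$ of them are nonempty. Their total volume is at most $\Lambda$, because all their demands use the link from $u$ to its parent.

The demands of a nonempty $A_{Q,i}$ have the same $i$-th port. In the corresponding list, they are exactly the demands whose $i$-th leaf is in the subtree at $u$, so they are consecutive. Thus every $i$-group meeting $A_{Q,i}$, except possibly the first and the last, is contained in $A_{Q,i}$ and has volume at least $\alpha/1.05$. It follows that all the sets $A_{Q,i}$ together are covered by at most
$$1.05\,\Lambda/\alpha+4p=1.1M$$
groups. By (4) they meet at most $1.21MR$ rows, which proves the claim.

Color the subtrees by Lemma 1(a), and give each color a band of width $10\beta$ in the short case or $12\beta$ in the long case. Allocate each row inside the band of its color. The two types together use width at most $22\beta\cdot2.21MR<49\Lambda$. ∎

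Define
$$\varphi(\omega):=\bigl(4000\log_2(2\omega)\bigr)^2.$$
Combining Theorem 1 with Lemma 4 removes all dependence on the tree.

**Corollary 1.** *Let $\omega\ge1$. If $\Lambda(D)\le\Lambda$, $\omega(D)\le\omega$ and $\Delta_D\le\Lambda/\varphi(\omega)$, then $D$ has an allocation of width at most $49\Lambda$.*

### 3.2. Demands of arbitrary volume

Once the demands of volume at most $\Lambda/\varphi(\omega)$ are removed, at most $\varphi(\omega)$ demands remain on each link. Corollary 1 can therefore be iterated.

**Theorem 2.** *There is an absolute constant $C$ such that every tree network $G$, with underlying tree $T$, satisfies*
$$s_{\min}(G,D)\le C\,\Lambda(D)\bigl(1+\log^*\min\{b(T),\,n,\,\Delta_D\}\bigr).$$

*Proof.* We first show that $\Lambda(D)\le\Lambda$ and $\omega(D)\le\omega$ imply an allocation of width $O(\Lambda(1+\log^*\omega))$. Fix a constant $\omega_0\ge 2$ such that $\varphi(\varphi(\omega))\le\log_2\omega$ for all $\omega>\omega_0$. While $\omega>\omega_0$, allocate the remaining demands of volume at most $\Lambda/\varphi(\omega)$ by Corollary 1, and replace $\omega$ by $\varphi(\omega)$. There are at most $2\log^*\omega$ rounds, each of width at most $49\Lambda$. The demands left at the end need width at most $2\omega_0\Lambda$ by Lemma 1(b).

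Taking $\omega=n$ gives the bound in terms of $n$.

For the bound in terms of $b(T)$, first allocate the demands of volume at most $\Lambda(D)/(2000\,b(T))^2$ by Theorem 1 and Lemma 3. For the remaining demands we can take $\omega=(2000\,b(T))^2$.

For the bound in terms of $\Delta_D$, use Lemma 1(c). Each of the at most $3\Lambda(D)/\Delta_D$ sets has load at most $2\Delta_D$, and hence at most $2\Delta_D$ demands per link. So each of them has an allocation of width $O(\Delta_D(1+\log^*\Delta_D))$. ∎

### 3.3. An approximation algorithm for trees of rings

To obtain a constant ratio, we stop the iteration after two rounds. Apart from demands that fit in width $O(\Lambda)$, what remains then splits into two families of independent subinstances. These are small enough to be solved exactly.

Let $G$ be a tree of rings. Its *block tree* $T^*$ has a node for each vertex and for each block of the underlying graph, and joins each block to its vertices. Let $T^*_d$ be the path from $s(d)$ to $t(d)$ in $T^*$. A route for $d$ is obtained by choosing, in each block $B$ on $T^*_d$, a path between the two neighbors of $B$ on $T^*_d$. There are two choices in a ring and one in a single link, and all routes arise in this way.

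**Lemma 6.** *An instance with $N$ demands on a tree of rings can be solved with the minimum number of slots in time $2^{O(N^2)}$ times a polynomial in the input size.*

*Proof.* Among the optimal solutions take one minimizing $\sum_d l_d$. Each $l_d$ is then either $0$ or $l_{d'}+v(d')$ for some $d'$, so it is the volume of a subset of the demands. Enumerate the at most $2^{N^2}$ vectors $l$ of this form. For a fixed $l$, the routing choices in different blocks are independent, and in each block we try the at most $2^N$ possibilities. ∎

**Theorem 3.** *There is a deterministic polynomial-time algorithm that, given a tree of rings $G$ and a set $D$ of demands, finds a solution with at most $522\,s_{\min}(G,D)$ slots. On tree networks the ratio is at most $262$.*

*Proof.* Delete one link from each ring to obtain a spanning tree $T$. The paths $T_d$ are valid routes, and we let $\Lambda$ be their load. The two components of $T-e$, for a link $e$ of $T$, are joined by at most four arcs of $G$. Every demand whose path $T_d$ uses $e$ must use one of these arcs in any solution. Hence $\Lambda\le4s_{\min}(G,D)$, and $\Lambda\le2s_{\min}(G,D)$ in a tree network. It suffices to find a solution whose number of slots is at most

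$$130\Lambda+2s_{\min}(G,D).\tag{5}$$

*Small demands.* Let $\omega_1:=\varphi(n)$ and $\omega_2:=\varphi(\omega_1)$. Apply Corollary 1 on $T$ to the demands of volume at most $\Lambda/\omega_1$, and then to the remaining demands of volume at most $\Lambda/\omega_2$. This takes width at most $98\Lambda$. Call the other demands *large*. Each link of $T$ is used by at most $\omega_2$ large demands, and $\omega_2=O((\log\log n)^2)$.

*Decomposing the large demands.* If $T^*_d$ uses the edge between a vertex $u$ and a block $B$, then $T_d$ uses one of the at most two links of $B$ at $u$. So each edge of $T^*$ lies on at most $2\omega_2$ paths $T^*_d$ of large demands. Root $T^*$, and apply Lemma 4 to these paths to obtain zones and spines in $T^*$.

Consider a large demand $d$ such that $T^*_d$ has its top on the spine $Q$ of the zone $Z$. Put $d$ in $A_Q$ if $T^*_d\cap Z\subseteq Q$, and in $F_Z$ otherwise. In the second case, $T^*_d$ uses one of the fewer than $2\omega_2$ edges of $Z$ joining different spines. Hence $|F_Z|\le4\omega_2^2$.

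Call a zone even or odd according to its depth in the tree of zones. The paths $T^*_d$ with $d\in F_Z$ lie in $Z$ and its children. Those with $d\in A_Q$ lie in $Q$ and the child zones attached to $Q$. Thus, among the zones of one parity, distinct sets $F_Z$ have no block in common, and neither do distinct sets $A_Q$. Whatever routes are chosen, all sets $F_Z$ of one parity can share a band of the spectrum, and all sets $A_Q$ of one parity can share another.

*The sets $F_Z$.* Solve each of them by Lemma 6, using at most $s_{\min}(G,D)$ slots. Since $|F_Z|^2=O((\log\log n)^8)=o(\log n)$, this takes polynomial time.

*The sets $A_Q$.* We route these demands on $T$ and show that width $16\Lambda$ suffices. If $Q$ has no block node, then it is a single vertex lying on every $T_d$ with $d\in A_Q$, and Lemma 2 applies.

Otherwise, let $B_1,\dots,B_k$ be the blocks on $Q$ in order, and let $u_j$ be the common vertex of $B_j$ and $B_{j+1}$. Each $T\cap B_j$ is a path. Their union $S$ is a subtree of $T$ that meets every $T_d$ with $d\in A_Q$. Let $Q'$ be the path of $T$ from $u_1$ to $u_{k-1}$, or any vertex of $B_1$ if $k=1$. Since $Q'$ contains all the $u_j$, every component of $S-V(Q')$ is a path.

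The demands meeting $Q'$ need width at most $8\Lambda$ by Lemma 2. Every other demand of $A_Q$ lies in a component $K$ of $T-V(Q')$ and meets $K\cap S$. This intersection of two subtrees is connected, so it is a path. By Lemma 2, the demands in $K$ need width at most $8\Lambda$, and all components can use the same band.

The total is at most $98\Lambda+2\bigl(16\Lambda+s_{\min}(G,D)\bigr)$, which is (5). ∎

Only the value of the constant can be improved. Unless P = NP, no ratio below $4/3$ is possible on trees, even with unit volumes [8].

## 4. Lower bounds

We now show that the factor $\log^*$ in Theorem 2 is necessary. The instances are on binary *out-trees*, in which all arcs point away from the root.

In online storage allocation, small blocks can be made to fragment the memory needed by larger ones [14]. That argument relies on an adversary who reacts to the allocation. Here all demands are known in advance and each follows a single branch, so we argue instead along a random branch of a fixed instance.

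### 4.1. A family of instances

**Definition 4.** *Let $f:\{1,\dots,h\}\to\{1,\dots,h\}$ satisfy $f(i)\ge i$ for all $i$. Take the complete binary out-tree with levels $1,\dots,h$, and add one new vertex with an arc to the vertex on level $1$. In the instance $I(h,f)$, each vertex $u$ on level $i$* emits *one demand $(u,z)$ for every vertex $z$ on level $f(i)$ of the subtree at $u$. This demand goes from the parent of $u$ to $z$ and has volume $2^{i-f(i)}$.*

We work with these fractional volumes, and multiply them by $2^h$ at the end. Each vertex on levels $1,\dots,h$ emits total volume $1$. Identifying each such vertex with the arc entering it, we see that $(u,z)$ and $(u',z')$ conflict exactly when the paths from $u$ to $z$ and from $u'$ to $z'$ share a vertex.

**Proposition 1.** *The load of $I(h,f)$ is less than $2$, and it equals the maximum volume of a clique in the conflict graph.*

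*Proof.* Consider the arc entering a vertex on level $j$. The demands emitted on a level $i\le j$ contribute $2^{i-j}$ to its load if $f(i)\ge j$, and nothing otherwise. These contributions add up to less than $2$. The second assertion holds because pairwise intersecting subtrees of a tree have a common vertex. ∎

We define $I_k=I(h_k,f_k)$ recursively, starting with $h_1=1$ and $f_1(1)=1$. Given $I_k$, put

$$\varepsilon_k:=\frac1{2(k+1)^3},\qquad m_k:=\frac{2^{h_k}}{\varepsilon_k^2},\qquad h_{k+1}:=m_k(h_k+1).$$

Divide the levels of $I_{k+1}$ into $m_k$ consecutive *stages* of $h_k+1$ levels each. The first $h_k$ levels of a stage carry copies of $I_k$, and its last level emits to the leaves of the whole tree. That is, for $1\le t\le m_k$ and $1\le i\le h_k$,

$$f_{k+1}\bigl((t-1)(h_k+1)+i\bigr):=(t-1)(h_k+1)+f_k(i),\qquad f_{k+1}\bigl(t(h_k+1)\bigr):=h_{k+1}.$$

Given an allocation and a leaf $z$, let $U(z)$ be the union of the intervals of all demands emitted by the vertices on the branch from level $1$ to $z$. We write $|\cdot|$ for the total length of a union of intervals.

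**Lemma 7.** *For every allocation of $I_k$ and a uniformly random leaf $z$,*
$$\mathbb E\,|U(z)|\ \ge\ a_k:=k-1+\frac1k.$$

*Proof.* The instance $I_1$ has a single demand, of volume $1$. Assume the statement for $k$, and fix an allocation of $I_{k+1}$. Write $h,\varepsilon,m$ for $h_k,\varepsilon_k,m_k$, and write $U$ for $U(z)$. For each stage $t$, define the following random objects along the branch to $z$.

- $u_t$ is the vertex of the branch on the last level of stage $t$.
- $X_t$ is the union of the intervals emitted by the other $h$ vertices of the branch in stage $t$.
- $Y_t$ is the union of the intervals emitted by $u_t$.
- $J_t$ is the interval of the demand $(u_t,z)$.

Both $X_t$ and $Y_t$ are subsets of $U$ determined by $u_t$. The demands emitted by $u_t$ share an arc, so $|Y_t|=1$. Conditioned on its first vertex in stage $t$, the branch is a uniformly random branch of a copy of $I_k$. Hence $\mathbb E|X_t|\ge a_k$.

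Divide the real line into half-open *cells* of length $\delta:=\varepsilon2^{-h}$, and let $X_t^\circ$ be the union of the cells contained in $X_t$. Every maximal interval of $X_t$ has length at least $2^{1-h}$, and loses at most $2\delta$ on passing to $X_t^\circ$. Thus

$$\mathbb E|X_t^\circ|\ge(1-\varepsilon)a_k.\tag{6}$$

We show that $X_t^\circ$ and $Y_t$ are nearly disjoint on average. Conditioned on $u_t$, each interval emitted by $u_t$ equals $J_t$ with probability equal to its length. Therefore

$$\mathbb E|X_t^\circ\cap Y_t|\le\Pr[J_t\cap X_t^\circ\ne\emptyset].\tag{7}$$

Now fix $z$. For each $t$ with $J_t\cap X_t^\circ\neq\emptyset$, choose a cell $c_t\subseteq X_t$ that meets $J_t$. The demand $(u_t,z)$ conflicts with every demand emitted further down the branch. So $J_t$ is disjoint from $X_{t'}$ for all $t'>t$, and the chosen cells are pairwise distinct. They all lie in $U$, so there are at most $|U|/\delta$ of them. Taking expectations and using (7), we get

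$$\frac1m\sum_{t=1}^m\mathbb E|X_t^\circ\cap Y_t|\le\frac{\mathbb E|U|}{m\delta}=\varepsilon\,\mathbb E|U|.\tag{8}$$

For every $t$ we have $|U|\ge|X_t^\circ|+1-|X_t^\circ\cap Y_t|$. Averaging over $t$ and using (6) and (8) gives
$$(1+\varepsilon)\,\mathbb E|U|\ge(1-\varepsilon)a_k+1.$$
Since $a_k+1=k+1/k\le k+1$, we conclude that

$$\mathbb E|U|\ge(1-2\varepsilon)(a_k+1)\ge k+\frac1k-\frac1{(k+1)^2}\ge k+\frac1{k+1}=a_{k+1}.\qquad∎$$

Let $(G_k,D_k)$ be the RSA instance obtained from $I_k$ by multiplying all volumes by $2^{h_k}$.

**Theorem 4.** *For every $k\ge1$, the instance $(G_k,D_k)$ on a binary out-tree satisfies*
$$s_{\min}(G_k,D_k)>\frac{k-1}{2}\,\Lambda(D_k).$$
*Its number of vertices, number of demands and largest volume all have $\log^*$ at most $k+4$.*

*Proof.* By Lemma 7, every allocation of $I_k$ has width greater than $k-1$. Its load is less than $2$ by Proposition 1, and the inequality follows.

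Since $k+1\le h_k+1\le2^{h_k}$, we have
$$h_{k+1}=4(k+1)^6\,2^{h_k}(h_k+1)\le2^{10h_k}.$$
Hence $20h_{k+1}\le2^{20h_k}$. As $\log^*20=4$, induction gives

$$\log^*(20h_k)\le k+3.\tag{9}$$

Each of the three quantities in the statement is at most $2^{2h_k}$. ∎

This gap is caused by contiguity alone. If the slots of a demand need not be consecutive, then Lemma 1(a), applied to $v(d)$ copies of the path from $u$ to $z$ for each $d=(u,z)$, shows that $\Lambda(D_k)$ slots suffice.

Theorems 2 and 4 together determine the worst case for each individual tree.

**Theorem 5.** *Let $T$ be a tree with at least one link, and let $G$ have both arcs on every link of $T$. Then*
$$\sup_{D\ne\emptyset}\frac{s_{\min}(G,D)}{\Lambda(D)}=\Theta\bigl(1+\log^*b(T)\bigr),$$
*where the implied constants are absolute.*

*Proof.* The upper bound is Theorem 2. A single demand gives ratio $1$, so we may assume $b(T)\ge2$. Take the largest $k$ with $h_k<b(T)$. Then $T$ contains a subdivision of the tree underlying $G_k$. Subdividing changes neither the conflicts nor the load, so the supremum is at least $\max\{1,(k-1)/2\}$. Finally, $b(T)\le h_{k+1}$ and (9) give $\log^*b(T)\le k+4$. ∎

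Thus the load determines $s_{\min}$ within a constant factor on a class of bidirected trees if and only if $b(T)$ is bounded on that class. Theorem 4 also shows that the dependence on $n$ and on $\Delta_D$ in Theorem 2 is optimal.

### 4.2. Relations to valid inequalities

We return to the DR-AOV formulation, and consider a relaxation containing every inequality that can be derived from one clique or from a few demands.

**Definition 5.** *Let $G$ be an out-tree and let $r\ge2$. We define $P^r(G,D,\bar s)$ as the set of real vectors $(y,l,x)$ with the following property. Whenever $A\subseteq D$ is a clique of the conflict graph or has at most $r$ elements, the restriction of $(y,l,x)$ to the variables involving only demands of $A$ belongs to $P(G,A,\bar s)$.*

This set contains $P(G,D,\bar s)$. It is contained in the linear relaxation of DR-AOV, since each constraint involves at most two demands. Its points also satisfy the single clique, single opposite clique and double clique inequalities of [4]. Indeed, the demands appearing in any one of these form a clique $A$, and the inequality is valid for $P(G,A,\bar s)$.

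**Theorem 6.** *There is an absolute constant $C$ such that, for all $k\ge1$, $r\ge2$ and positive integers $\bar s$,*

*(a) $P^r(G_k,D_k,\bar s)\ne\emptyset$ if $\bar s\ge C(1+\log^*r)\,\Lambda(D_k)$, and*

*(b) $P(G_k,D_k,\bar s)=\emptyset$ if $\bar s\le\frac{k-1}{2}\,\Lambda(D_k)$.*

*Proof.* Part (b) is Theorem 4. For (a), take $C\ge1$ as in Theorem 2. Let $y^*$ describe the unique routes, and put $l^*_d:=(\bar s-v(d))/2$. Put $x^*_{dd'}:=1/2$ if $d$ and $d'$ conflict, and $x^*_{dd'}:=0$ otherwise.

Let $A$ be a clique or a set of at most $r$ demands. Then $\bar s\ge s_{\min}(G_k,A)$, by Proposition 1 in the first case and by Theorem 2 in the second. Take an integer point of $P(G_k,A,\bar s)$ in which the $x$-variables of non-conflicting pairs vanish.

We now use the symmetry observed in [4]. Replacing each $l_d$ by $\bar s-v(d)-l_d$ and exchanging $x_{dd'}$ with $x_{d'd}$ gives another point of the same polytope. The midpoint of these two points is the restriction of $(y^*,l^*,x^*)$ to $A$. Hence $(y^*,l^*,x^*)\in P^r(G_k,D_k,\bar s)$. ∎

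For any fixed $r$, the least number of slots accepted by this relaxation is therefore smaller than $s_{\min}$ by a factor $\Omega(\log^*n)$ on these instances. On an out-tree the relaxation is empty when $\bar s<\Lambda(D)$, so Theorem 2 shows that this order is the worst possible there.

## 5. Concluding remarks

We have shown that the minimum number of slots in RSA can be approximated within a constant factor on trees and on trees of bidirectional rings. We have also determined, up to absolute constants, its worst ratio to the load on every bidirected tree. This ratio is unbounded, so clique-based inequalities cannot certify a constant guarantee on trees. However, it grows so slowly that the load remains close to the optimum in order of magnitude.

We have not optimized the constants, and the enumeration in Theorem 3 makes the algorithm unsuitable for practical use. It would be interesting to reach a ratio close to those known for paths, and to handle networks with more general blocks. On the polyhedral side, Theorem 6 shows that a constant guarantee requires inequalities derived from arbitrarily large subinstances that are not cliques. Whether the averaging argument of Lemma 7 leads to such a family with an efficient separation procedure remains open.

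## References

[1] Beck, J., Fiala, T., 1981. "Integer-making" theorems. Discrete Applied Mathematics 3, 1–8.

[2] Bermond, J.-C., Moataz, F.Z., 2019. On spectrum assignment in elastic optical tree-networks. Discrete Applied Mathematics 257, 40–52.

[3] Bertero, F., Bianchetti, M., Marenco, J., 2018. Integer programming models for the routing and spectrum allocation problem. TOP 26, 465–488.

[4] Bertero, F., Marenco, J., 2025. An initial polyhedral study of the DR-AOV formulation for the routing and spectrum allocation problem. Procedia Computer Science 273, 102–109.

[5] Buchsbaum, A.L., Karloff, H., Kenyon, C., Reingold, N., Thorup, M., 2004. OPT versus LOAD in dynamic storage allocation. SIAM Journal on Computing 33, 632–646.

[6] Coffman, E.G., Garey, M.R., Johnson, D.S., LaPaugh, A.S., 1985. Scheduling file transfers. SIAM Journal on Computing 14, 744–780.

[7] Erlebach, T., Jansen, K., 1997. Off-line and on-line call-scheduling in stars and trees, in: Graph-Theoretic Concepts in Computer Science (WG 1997), LNCS 1335, Springer, pp. 199–213.

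[8] Erlebach, T., Jansen, K., 2001. The complexity of path coloring and call scheduling. Theoretical Computer Science 255, 33–50.

[9] Gergov, J., 1999. Algorithms for compile-time memory optimization, in: Proceedings of the 10th ACM-SIAM Symposium on Discrete Algorithms, pp. 907–908.

[10] Karp, R.M., Leighton, F.T., Rivest, R.L., Thompson, C.D., Vazirani, U.V., Vazirani, V.V., 1987. Global wire routing in two-dimensional arrays. Algorithmica 2, 113–129.

[11] Kerivin, H., Wagler, A., 2019. On superperfection of edge-intersection graphs of paths. HAL preprint hal-02017433.

[12] Marenco, J., Wagler, A., 2009. Facet-inducing inequalities for chromatic scheduling polytopes based on covering cliques. Discrete Optimization 6, 64–78.

[13] Pemmaraju, S.V., Penumatcha, S., Raman, R., 2005. Approximating interval coloring and max-coloring in chordal graphs. ACM Journal of Experimental Algorithmics 10.

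[14] Robson, J.M., 1971. An estimate of the store size necessary for dynamic storage allocation. Journal of the ACM 18, 416–423.

[15] Shirazipourazad, S., Zhou, C., Derakhshandeh, Z., Sen, A., 2013. On routing and spectrum allocation in spectrum-sliced optical networks, in: Proceedings of IEEE INFOCOM 2013, pp. 385–389.
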